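# Interior Point Walks on Polytopes Lose a Factor of the Dimension from a Deterministic Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vaidya, John and Lee–Sidford walks sample uniformly from a polytope with $n$ constraints in $\mathbb R^d$. From a warm start they mix in $\tilde O(n^{1/2}d^{3/2})$, $\tilde O(d^{5/2})$ and $\tilde O(d^2)$ steps. From a deterministic central point, the known bounds are larger by a factor of $d$. We prove that this factor is necessary. For $n\ge d^2$ we construct polytopes on which the walks need $\tilde\Omega(n^{1/2}d^{5/2})$, $\tilde\Omega(d^{7/2})$ and $\tilde\Omega(d^3)$ steps. Once $n$ exceeds a fixed power of $d$, this happens even from the analytic center. The construction exploits the fact that the matrices used by these walks are comparable to Hessians without being Hessians. In contrast, we prove that the diffusion driven by the exact Hessian of any $\nu$-self-concordant barrier produces a nearly uniform sample from every $s$-central point in expected time $O(\nu\log(2s)\log(2ds))$.

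## 1 Introduction

Uniform sampling from a polytope $\mathcal K=\{z\in\mathbb R^d: Az\le b\}$ is a basic step in volume computation and randomized optimization. Random walks derived from interior point methods are attractive for this task because they are affine invariant, so the polytope need not be rounded first. The first was the Dikin walk of Kannan and Narayanan (2012). Chen, Dwivedi, Wainwright and Yu (2018) introduced the Vaidya and John walks, which reduce the dependence on the number $n$ of constraints by giving them state-dependent weights. They conjectured that $\tilde O(d^2)$ steps suffice for an improved John walk. Chen and Kook (2026) proved this, and they and Lu (2026) proved the same bound for the closely related Lee–Sidford walk.

These bounds assume a warm start. What optimization supplies is a single central point, such as the analytic center. One move from that point gives a distribution that is only $e^{\tilde O(d)}$-warm, so every bound is multiplied by $d$. Chen et al. (2018, Section 3.3) record this loss for their walks. Later work reduces it by changing the algorithm, through annealing. To our knowledge, it has remained open whether the loss belongs to the walks or only to their analysis.

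**Our contributions:** We show that it belongs to the walks. Up to logarithmic factors, the worst-case mixing times of the Vaidya, John and Lee–Sidford walks from a central point are $n^{1/2}d^{5/2}$, $d^{7/2}$ and $d^3$. In our examples, almost every proposal is accepted.

We also show that no such example exists for the diffusion defined by the exact Hessian of a barrier, on any convex body. The Vaidya matrix is within a factor of three of such a Hessian. That factor is immaterial from a warm start, but from a deterministic start it can cost a factor of nearly $d$.

Section 2 defines the walks and reviews earlier work. Section 3 states the results and sketches the construction. Section 4 proves the theorems from five lemmas, whose proofs are in the appendices. Section 5 lists open questions.

**Notation:** The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. We write $\|v\|_Q^2=v^\top Qv$, and $|Q|\preceq D$ means $-D\preceq Q\preceq D$. The centered Gaussian density with covariance $\Sigma$ is $\mathcal N(\cdot\,;\Sigma)$.

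## 2 Background and problem set-up

### 2.1 Markov chains and mixing

Let $\pi$ be the uniform distribution on $\mathcal K$. The mixing time of a chain is the first time at which its law is within $1/4$ of $\pi$ in total variation. An initial law $\mu$ is *$M$-warm* if $\mu\le M\pi$. A point $z$ is *$s$-central* if it divides every chord through it into two parts whose lengths have ratio at most $s$.

### 2.2 Sampling from polytopes

Let $s_i=b_i-a_i^\top z$ be the $i$-th slack, and put $a_{z,i}=a_i/s_i$. The *analytic center* maximizes $\sum_i\log s_i$. The three metrics that we study have the common form
$$
g_z=\sum_i Z(\tau_i)\,a_{z,i}a_{z,i}^\top,\qquad\text{where}\qquad \tau_i=a_{z,i}^\top\Big(\sum_k Y(\tau_k)\,a_{z,k}a_{z,k}^\top\Big)^{-1}a_{z,i}. \tag{1}
$$
In each case below, the equations for $\tau$ have a unique positive solution (Chen et al., 2018; Lee and Sidford, 2019).

The walk with metric $g$ and step size $h$ stays put with probability $1/2$. Otherwise it proposes a Gaussian point with mean $z$ and covariance $hg_z^{-1}$, and applies the Metropolis filter for $\pi$.

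**Vaidya walk:** Here $Y=1$, $Z(\tau)=\tau+d/n$ and $h=10^{-8}(nd)^{-1/2}$. We set $\kappa=1$.

**John walk:** Here $\kappa=\log_2(2n/d)$, the weight $Z(\tau)$ is the positive root of $Z=\tau Z^{1-1/\kappa}+d/(2n)$, and $Y=Z^{1-1/\kappa}$. The step size is $h=10^{-10}d^{-3/2}\kappa^{-4}$. The improved John walk uses $h=1/(d\operatorname{polylog}n)$.

**Lee–Sidford walk:** Here $\kappa=1+\log n$ and $Y(\tau)=Z(\tau)=\tau^{\kappa-1}$, so the numbers $\tau_i^\kappa$ are the $\ell_{2\kappa}$ Lewis weights. We take $h=1/(d\log^Cn)$ with $C$ a sufficiently large constant.

The *Dikin-start* version of a walk first runs the Dikin walk of Kannan and Narayanan (2012) until it moves once. That walk is reversible, moves with probability at least $c$, and moves only within the unit ellipsoid of $H_z=\sum_i a_{z,i}a_{z,i}^\top$.

### 2.3 Mixing time comparisons

Each of the three walks accepts with probability at least $c$ at every point, and mixes from an $M$-warm start in $O((d/h)\log(2M))$ steps. For the first two, see Chen et al. (2018). For the third, see Lu (2026, Theorem 1.2 and Section 2), whose hypotheses persist when the metric is scaled up.

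These facts give upper bounds from an $s$-central point $z_0$. The weights in (1) sum to at most $3d$, so $\mathcal K$ lies in the $g_{z_0}$-ellipsoid of radius $s\sqrt{3d}$ about $z_0$. The law after the first move is therefore $(Cs^2/h)^{d/2}$-warm, and the mixing time is
$$O\big((d^2/h)\log(s/h)\big). \tag{2}$$

| Walk | Warm start, upper bound | Central point, upper bound | Central point, lower bound (this paper) |
|---|---|---|---|
| Vaidya | $n^{1/2}d^{3/2}$ | $n^{1/2}d^{5/2}$ | $n^{1/2}d^{5/2}$ |
| John | $d^{5/2}$ | $d^{7/2}$ | $d^{7/2}$ |
| Lee–Sidford | $d^2$ | $d^3$ | $d^3$ |

*Table 1. Worst-case mixing times, up to logarithmic factors.*

Other algorithms do better from a point. Kook and Vempala (2024) developed annealing for these walks, and Kook (2026) used it to obtain $\tilde O(d^{41/16})$ iterations with the Lee–Sidford metric. Gu, Shi, Tian and Yang (2026) obtain $\tilde O(n)$ iterations with an annealed proximal sampler. Our result shows that no analysis of the plain Lee–Sidford walk can match its annealed version.

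As for lower bounds, Laddha, Lee and Vempala (2020) note that the warm-start bound $O(nd)$ for the Dikin walk is tight. They knew of no example requiring more than $\tilde O(d)$ steps with the Lee–Sidford metric. Lee, Shen and Tian (2021) show that exponentially warm starts slow down the Metropolis-adjusted Langevin algorithm. Ding and Peres (2013) show that bounded changes of conductances can greatly change mixing times on graphs. Our trajectories follow the boundary, as do the affine scaling trajectories of Megiddo and Shub (1989).

## 3 Main results

### 3.1 Lower bounds from a deterministic start

**Theorem 1.** *There are universal constants $c_*,C_*,d_0>0$ with the following property. Let $g$ be the Vaidya, John or Lee–Sidford metric, and suppose that*
$$d\ge d_0,\qquad d^2\le n\le \exp(d^{c_*}),\qquad \frac1n\le h\le \frac1{d\log^{C_*}n}.$$
*Then there are a polytope in $\mathbb R^d$ with $n$ constraints and a $2d^2$-central point $z_0$ such that the law $\mu_k$ of the walk started at $z_0$ satisfies*
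$$\|\mu_k-\pi\|_{\rm TV}\ge 0.9\qquad\text{for all }k\le \frac{d^2}{h\log^{C_*}n}.$$
*The same holds for the Dikin-start version. If $nh\ge d^{C_*}$, then for the plain walk $z_0$ can be taken to be the analytic center.*

Combining Theorem 1 with (2) gives the exact rates.

**Corollary 1.** *For $d,n$ as above, the worst-case mixing times of the Vaidya, John and Lee–Sidford walks from a $2d^2$-central point are*
$$\tilde\Theta(n^{1/2}d^{5/2}),\qquad \tilde\Theta(d^{7/2}),\qquad \tilde\Theta(d^3).$$
*For $n\ge d^{2C_*+2}$, these are also their worst-case mixing times from the analytic center.*

The lower bound $\tilde\Omega(d^3)$ also applies to the improved John walk, when the logarithmic factor in its step size is large enough.

### 3.2 Exact Hessians need no warm start

Let $\mathcal B$ be a smooth $\nu$-self-concordant barrier for a convex body $\mathcal K\subset\mathbb R^d$. The mirror Langevin diffusion for $\pi$ has generator
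$$\mathcal Lf=\operatorname{div}\big((\nabla^2\mathcal B)^{-1}\nabla f\big).$$
It is the continuous-time counterpart of the walk with metric $\nabla^2\mathcal B$, with $k$ steps corresponding to time $hk/4$.

**Theorem 2.** *Let $\delta\in(0,1)$. Start the diffusion at an $s$-central point, and stop it at an independent exponential time with mean*
$$T\ge C\delta^{-4}\,\nu\log(2s)\log(2ds).$$
*The resulting law is within $\delta$ of $\pi$ in total variation.*

The closest earlier bounds pay for the start in other ways. Those of Chewi et al. (2020) involve the logarithm of the initial $\chi^2$-divergence, which is of order $d$ or more after a cold start. The time-averaged bound of Ahn and Chewi (2021) is linear in a Bregman distance, which can be of order $\nu s$.

The Hessian of $\frac12\log\det H_z-\frac dn\sum_i\log s_i$ lies between the Vaidya matrix and three times that matrix. Multiplied by $C\sqrt{n/d}$, this function is an $O(\sqrt{nd})$-self-concordant barrier (Vaidya and Atkinson, 1993; Anstreicher, 1997). Multiplying a barrier by a constant only rescales time, so Theorem 2 gives time $\tilde O(d)$ for the unscaled Hessian from any $2d^2$-central point. With the Vaidya matrix in its place, Theorem 1 forces $hk=\tilde\Omega(d^2)$ for every step size in its range.

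### 3.3 Proof sketch

Our polytope has two slow coordinates, which range over a polygon close to the region above a parabola. The other coordinates range over intervals.

About half of the intervals lengthen as the slow point moves to the right, which pushes that point along the parabola. The other half have fixed length, but carry redundant constraints tied to the edges of the polygon. These do not affect $\pi$. They give the slow coordinates an effective metric $\Gamma$ of size about $d$.

Let $\theta$ denote position along the parabola and $y$ height above it. If $\Gamma$ were the Hessian of a function $W$ periodic in $\theta$, then $\Gamma_{\theta y}=\partial_\theta\partial_yW$ would average to zero along the parabola. For the metrics (1), we can give this average either sign. The tangential push then creates a normal drift that confines the walk to a band. The walk must pass about $d$ edges, and each takes about $d/h$ steps.

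To prove confinement we use an exponentially weighted $L^2$ estimate, following the method of Davies (1987). It needs the Dirichlet form of the discrete chain with its sharp constant, which we obtain using a corrector of the kind familiar from homogenization.

Theorem 2 is proved by touching a resolvent with Bregman divergences. This is the Alexandrov–Bakelman–Pucci method, as used by Caffarelli and Gutiérrez (1997) and Savin (2007). We apply it at $O(\log 2s)$ scales, with constants independent of $d$.

## 4 Proofs

In the proof of Theorem 1 and in the appendices, we put
$$p=2\kappa,\qquad L=\log n,\qquad G=L^2,\qquad N=\lfloor d/G\rfloor,\qquad \sigma=p\sqrt{h/d}.$$
We write $O^*(a)$ for a quantity bounded by $L^{O(1)}a$, and $\varepsilon$ for any quantity of size $O^*(d^{-1/3}+\sqrt{dh})$. The hidden exponents do not depend on $C_*$ or $c_*$. We choose $C_*$ large and then $c_*$ small, so that each of the finitely many $\varepsilon$'s is $o(1)$ as $d\to\infty$, uniformly in $n$ and $h$.

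### 4.1 The polytope

A *pattern* is a nonempty finite list of pairs $(b,\beta)\in\mathbb R\times(0,\infty)$. It *generates* the pairs $(a,\beta)$ with $a\in b+\mathbb Z$. Lemma 1 below fixes patterns $P_1,\dots,P_J$, an integer $k_0$, and heights $0<y_1<y_2<y_3<y_4$. None of these depends on $d$, $n$ or $h$.

The coordinates are $(\theta,t,v_1,\dots,v_{d-2})$. Let $m=J\lfloor d/2J\rfloor$. Divide the indices $j\le m$ into $J$ equal *classes*, one for each pattern. The indices $j>m$ form one more class. With $\ell_a=t-2a\theta+a^2$, the constraints are as follows.

- **Base:** $|\theta|\le4N$, $t\le25N^2$, and $\ell_a\ge0$ for each generated $a$ with $|a|\le4N$.
- **Block $j\le m$:** $k_0$ copies each of $v_j\ge0$ and $v_j\le1$, together with $v_j+\beta\ell_a/p\ge0$ for each pair $(a,\beta)$ with $|a|\le4N$ generated by the pattern of $j$.
- **Block $j>m$:** $0\le v_j\le5N+\theta$.

This makes $O(dN)=o(d^2)$ constraints. We pad the base with copies of $\theta\le n^{10}$ to reach exactly $n$.

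We work in the chart $z=(x,u)$, where
$$x=(\theta,y),\qquad y=t-\theta^2,\qquad u_j=\begin{cases}v_j,&j\le m,\\ v_j/(5N+\theta),&j>m.\end{cases}$$
Gradients and quadratic forms are expressed in this chart unless stated otherwise. We have $\ell_a=y+(\theta-a)^2$, and $u$ ranges over the unit cube. The target $\pi$ is proportional to
$$\bar\pi(dz)=e^{-F(\theta)}dz,\qquad F(\theta)=-(d-2-m)\log\Big(1+\frac{\theta}{5N}\Big).$$
Note that $-F'\asymp G$ and $F''=O(G/N)$. Every vertical slice of the base has length $\asymp N^2$, so
$$\pi(\theta\le N)\le C(3/4)^{d-2-m}=o(1). \tag{3}$$

Let $\bar u_j=\min(u_j,1-u_j)$. Let $\mathcal U$ be the set of $u$ such that $\min_j\bar u_j\ge e^{-G}$ and, in each class, the empirical distribution function of the $u_j$ is everywhere within $d^{-1/3}$ of the uniform one. Define $\mathcal U^+$ in the same way with $e^{-2G}$ and $2d^{-1/3}$. Put
$$\Omega=[-N,N]\times[y_1,y_4]\times\mathcal U,\qquad \Omega^+=[-2N,2N]\times[y_1/2,2y_4]\times\mathcal U^+.$$
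We call $z'$ *near* $z$ if $|x'-x|=O^*(\sqrt{h/d})$ and $|u_j'-u_j|=O^*(\sqrt h)\,\bar u_j$ for all $j$. Statements about near points hold for any fixed exponents in this definition. Points near $\Omega$ lie in $\Omega^+$.

### 4.2 Auxiliary results

For a constraint $i$ in block $j$, define the model weight
$$\omega_i=s_i^{-p}\Big/\sum_{k\in\text{block }j}s_k^{-p}.$$
For the Lee–Sidford metric, raise this to the power $1-1/\kappa$. On a tangent vector $V=(V_x,V_1,\dots,V_{d-2})$, the model metric is
$$g_z^\circ(V,V)=\sum_j\sum_{i\in\text{block }j}\omega_i(V^\top\nabla\log s_i)^2=\sum_j\big(A_jV_j^2+2V_jB_j^\top V_x+V_x^\top C_jV_x\big).$$
The coefficients $A_j,B_j,C_j$ depend only on $(u_j,x)$ and the class of $j$. The *effective metric* $\Gamma$ and a reference metric $D$ are
$$\Gamma(x)=\sum_j\int_0^1C_j(u,x)\,du,\qquad D_z(V,V)=d\,|V_x|^2+\sum_jV_j^2/\bar u_j^2.$$

The first lemma provides the trap.

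**Lemma 1.** *The patterns, $k_0$ and $y_1,\dots,y_4$ can be chosen so that the following holds on the base of $\Omega^+$ for large $d$. The matrix $p^2\Gamma/d$ has eigenvalues in $[c,C]$ and first derivatives bounded by $C$. Its off-diagonal entry is at most $-c$ for $y\in[y_1,y_2]$, and at least $c$ for $y\in[y_3,y_4]$.*

The second compares the true metric with the model.

**Lemma 2.** *Let $z\in\Omega^+$.*

*(a) Both $g_z$ and $H_z$ lie between $D_z/O^*(1)$ and $O^*(1)D_z$, and $|g_z-g_z^\circ|\preceq O^*(1/d)D_z$.*

*(b) There are positive functions $\alpha_j$ on $(0,1)$ with $\alpha_j(u_j)=(g_z)_{jj}$ and $(\log\alpha_j)^{(k)}(u)=O^*(\bar u^{-k})$ for $k=1,2$, such that every $z'\in\Omega^+$ near $z$ satisfies*
$$(g_{z'})_{jj}=\big(1+O^*(\sqrt{h/d})\big)\alpha_j(u_j'),\qquad |g_{z'}-g_z|\preceq O^*(\sqrt h)D_z.$$

*(c) Let $n\ge d^{C_*}$. Replace the padding by constraints that each involve only $(\theta,t)$ or only one $v_j$, and satisfy $\|\nabla\log s_i\|_{D_z^{-1}}\le d^{O(1)}/n$. Then $g_z$ changes by at most $(d^{O(1)}/n)D_z$.*

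The third describes one step in a corrected base coordinate $X$.

**Lemma 3.** *There is a map $X(x,u)\in\mathbb R^2$ on $\Omega^+$, with $X-x$ and its $x$-derivative of size $O^*(d^{-1/3})$, such that the following holds for $z=(x,u)$ near $\Omega$. Write $w=X(z)$.*

*(a) With probability at least $1-e^{-G^2}$, the proposal $z'$ is near $z$ and $X(z')-w=\zeta+\varepsilon\sigma$. Here $\zeta$ is a centered Gaussian with covariance $(1+\varepsilon)h\Gamma(w)^{-1}$. The non-lazy transition law is within $o(1)$ in total variation of the Gaussian in the chart with mean $z$ and covariance $hg_z^{-1}$.*

*(b) Let $\mathcal J$ be the off-diagonal density of $\bar\pi(dz_1)P(z_1,dz_2)$ in the coordinates $(X,u)$, where $P$ is the lazy kernel. There is a function $q\ge0$ on $\mathcal U^+$ with $\int q\ge1-o(1)$ such that, whenever $|X_1-w|,|X_2-w|\le L\sigma$,*
$$\mathcal J\big((X_1,u),(X_2,u')\big)\ge\tfrac12e^{-F(w)}q(u')\,\mathcal N\big(X_2-X_1;h\Gamma(w)^{-1}\big).$$

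The last two concern the Dirichlet form $\mathcal E(\varphi)=\frac12\iint(\varphi(z)-\varphi(z'))^2\,\bar\pi(dz)P(z,dz')$.

**Lemma 4.** *Every $\varphi\in L^2(\bar\pi)$ that vanishes outside $\Omega$ satisfies*
$$\mathcal E(\varphi)\ge(1-o(1))\frac h{16}\int\|\nabla F\|_{\Gamma^{-1}}^2\,\varphi^2\,d\bar\pi.$$

Partition the base of $\Omega$ into rectangles with sides $\asymp d^{-1/2}$. A *cell* is the product of such a rectangle with $(0,1)^{d-2}$.

**Lemma 5.** *If $\varphi\ge0$ vanishes outside $\Omega$ and $S$ is a union of cells, then*
$$\int_S\varphi^2d\bar\pi\le O^*(1/h)\,\mathcal E(\varphi)+8\sum_{\text{cells }R\subset S}\frac{(\int_R\varphi\,d\bar\pi)^2}{\bar\pi(R)}.$$

### 4.3 Proof of Theorem 1

Let $T=d^2/(hL^{C_*})$. We first prove the following claim.

> If the initial law has density at most $C$ in the chart and is supported in $\{|\theta|\le2,\ y_2\le y\le y_3\}$, then the walk stays in $\Omega$ for $T$ steps with probability $1-o(1)$.

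Run the chain at the jump times of an independent Poisson process of rate one, and kill it outside $\Omega$. It suffices to show that it survives until time $2T$ with probability $1-o(1)$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, the initial mass outside $\Omega$ is $o(1)$.

Let $f_t$ be the $\bar\pi$-density of the surviving mass at time $t$, and let $\rho_t=f_te^{-F}$ be its density in the chart. For a bounded function $\psi$ on $\Omega$, put $\varphi=e^\psi f_t$. With primes denoting values at $z'$, we have
$$(f-f')(e^{2\psi}f-e^{2\psi'}f')=(\varphi-\varphi')^2-2\varphi\varphi'\big(\cosh(\psi'-\psi)-1\big).$$
Reversibility and $2\varphi\varphi'\le\varphi^2+\varphi'^2$ then give
$$\frac12\frac{d}{dt}\int\varphi^2d\bar\pi\le-\mathcal E(\varphi)+\int\Xi\,\varphi^2d\bar\pi,\qquad \Xi(z)=\int_\Omega\big(\cosh(\psi'-\psi)-1\big)P(z,dz'). \tag{4}$$

**Step (A): Confinement.** Define
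$$\Psi(y)=\Big(\frac{y_2-y}{y_2-y_1}\Big)_+^3+\Big(\frac{y-y_3}{y_4-y_3}\Big)_+^3,\qquad \psi=\lambda G\,\Psi(X)-\tfrac12F(X).$$
Here $\lambda\in(0,1)$ is a small constant, and $\Psi$ and $F$ are applied to the corresponding components of $X$. Lemma 3(a) gives
$$\Xi\le\frac h4\|\nabla\psi\|_{\Gamma^{-1}}^2+o(\sigma^2G^2),$$
where the gradient is in $X$. The exceptional proposals contribute at most $e^{CG-G^2/2}$, by Cauchy–Schwarz and the bound $|\psi'-\psi|\le CG(1+|\theta'-\theta|)$.

By Lemma 1, $(\Gamma^{-1})_{\theta y}$ has the sign opposite to $\Psi'$ wherever $\Psi'\ne0$. Since $-F'\asymp G$, for small $\lambda$ we obtain
$$\frac h4\|\nabla\psi\|^2_{\Gamma^{-1}}-\frac h{16}\|\nabla F\|^2_{\Gamma^{-1}}=\frac h4\Big(\lambda^2G^2\Psi'^2(\Gamma^{-1})_{yy}-\lambda G\Psi'F'(\Gamma^{-1})_{\theta y}\Big)\le-c\,\sigma^2G^2|\Psi'|.$$

Let $S$ be the union of the cells that meet $\{\Psi\le1/10\}$. Outside $S$ we have $|\Psi'|\ge c$. Apply Lemma 4 to the portion $(1-d^{-1/2})\mathcal E(\varphi)$ of the Dirichlet form in (4). For a constant $c_1>0$, this gives
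$$\frac12\frac d{dt}\int\varphi^2d\bar\pi\le-d^{-1/2}\mathcal E(\varphi)+c_1\sigma^2G^2\Big(\int_S\varphi^2d\bar\pi-\frac12\int\varphi^2d\bar\pi\Big).$$

Now apply Lemma 5. Its Dirichlet term is absorbed, because $\sigma^2G^2\,O^*(1/h)=O^*(1/d)$. For a cell $R\subset S$, the factors $e^{-F}$ cancel up to $1+o(1)$, so
$$\frac{(\int_R\varphi\,d\bar\pi)^2}{\bar\pi(R)}\le Cd\,e^{\lambda G/4}\Big(\int_R\rho_t\,dz\Big)^2.$$
These terms sum to at most $Cde^{\lambda G/4}$. Thus $\int\varphi^2d\bar\pi$ decreases whenever it exceeds a constant multiple of $de^{\lambda G/4}$. It is initially $O(1)$, and therefore
$$\int\rho_t^2\,e^{2\lambda G\Psi(y)}dz\le e^{\lambda G/3}\qquad\text{for all }t\ge0. \tag{5}$$

**Step (B): Speed.** Take $\psi=\pm\theta-F(\theta)/2$ in (4) and discard $\mathcal E$. Now $\Xi=O^*(h/d)$. For $t\le2T$ and $C_*$ large,
$$\int\rho_t^2e^{\pm2\theta}dz\le C\exp\big(O^*(h/d)\,t\big)\le e^{N/4}. \tag{6}$$

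**Step (C): Survival.** Consider three subsets of $\Omega$:

1. the points with $\Psi(y)\ge1/2$;
2. the points with $|\theta|\ge N/2$;
3. the points where some $\bar u_j<2e^{-G}$, or some class has discrepancy above $d^{-1/3}/2$.

By the DKW inequality, the third has volume at most $Cd^2e^{-G}$. By Cauchy–Schwarz, (5) and (6), each of the three has $\rho_t$-mass at most $e^{-cG}$. From any other point of $\Omega$, a near proposal stays in $\Omega$. Mass is therefore killed at rate at most $e^{-cG}$. Since $2T\le2n^2$ and $G=\log^2n$, the claim follows.

**Step (D): The starting point.** Let $\mu$ be uniform, in the chart, on the points of $\Omega$ with $|\theta|\le1$, with $y$ in the middle third of $[y_2,y_3]$, and with $\min_j\bar u_j\ge d^{-2}$. It satisfies the hypothesis of the claim.

So does the law after the first Dikin move from $\mu$. Indeed, by Lemma 2(a) that move changes $x$ by $O^*(d^{-1/2})$, and hence $F$ by $o(1)$. By reversibility and the lower bound on the probability of moving, it increases the bound on the density by at most a constant factor.

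By Markov's inequality, for all $z_0$ outside a set of $\mu$-measure $o(1)$, both versions of the walk stay in $\Omega$ for $T$ steps with probability $1-o(1)$. Together with (3), this gives the total variation bound.

For such a $z_0$, inspection of the constraints gives $s_i(z)\le2d^2s_i(z_0)$ for all $i$ and all $z\in\mathcal K$. If a chord through $z_0$ has ends $e,e'$ with $s_i(e')=0$, then $|e-z_0|/|e'-z_0|=s_i(e)/s_i(z_0)-1$. Hence $z_0$ is $2d^2$-central.

**Step (E): The analytic center.** Suppose that $nh\ge d^{C_*}$. In the original affine coordinates, take the gradient at $z_0$ of the logarithmic barrier without the padding. Split it into components $\gamma_0,\dots,\gamma_{d-2}$, one for $(\theta,t)$ and one for each $v_j$. They have norm at most $d^{O(1)}$, and are nonzero for almost every $z_0$.

Replace the padding by $n_j\ge n/(2d)$ copies of each constraint
$$1+\gamma_j^\top(z-z_0)/n_j\ge0,$$
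keeping the total at $n$. These constraints are redundant. They cancel the gradient, so $z_0$ becomes the analytic center.

By Lemma 2(c), the proposal densities between near points change by a factor $1+d^{O(1)}/n$. The old and new walks can therefore be coupled so that, while in $\Omega$, they separate with probability at most $d^{O(1)}/n$ per step. Over $T$ steps this totals $d^{O(1)}/(nh)=o(1)$. ∎

### 4.4 Proof of Theorem 2

The notation of this subsection is local. Write $g=\nabla^2\mathcal B$, let $x_0$ be the starting point, and put $\eta=\delta/7$. We use three standard properties of barriers (Nesterov and Nemirovskii, 1994). For interior $x$, $z\in\mathcal K$ and $\lambda\in[0,1)$,
$$\|\nabla\mathcal B(x)\|_{g_x^{-1}}\le\sqrt\nu,\qquad \nabla\mathcal B(x)^\top(z-x)\le\nu,\qquad \mathcal B(x+\lambda(z-x))\le\mathcal B(x)-\nu\log(1-\lambda).$$

The metric $g$ is complete and $\pi$ is finite, so the diffusion does not explode and preserves $\pi$. Let $f$ be smooth and compactly supported in the interior of $\mathcal K$, with values in $[0,1]$. Let $U(x)$ be its expectation at the stopping time, starting from $x$. Then $U$ is smooth, $0\le U\le1$, $\pi(U)=\pi(f)$ and $U-T\mathcal LU=f$. It suffices to prove $U(x_0)\le\pi(U)+7\eta$.

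The function $\vartheta=e^U$ satisfies
$$\mathcal L\vartheta\ge-\frac3T+\frac13\|\nabla\vartheta\|_{g^{-1}}^2. \tag{7}$$

**Contact points.** Let $\mathcal D(z,x)=\mathcal B(z)-\mathcal B(x)-\nabla\mathcal B(x)^\top(z-x)$. For $\Lambda>0$, set
$$m(z,\Lambda)=\max_x\{\vartheta(x)-\mathcal D(z,x)/\Lambda\}.$$
In the dual coordinate $w=\nabla\mathcal B(x)$ we have
$$\mathcal D=\mathcal B(z)+\mathcal B^*(w)-w^\top z,\qquad \mathcal L\vartheta=\operatorname{tr}(g\nabla_w^2\vartheta).$$
For interior $z$, the first expression is coercive in $w$, so the maximum is attained. At a maximizer,
$$z=x-\Lambda\nabla_w\vartheta=:\mathcal Z(x),\qquad \Lambda\nabla_w^2\vartheta\preceq g^{-1}.$$
The derivative of $\mathcal Z$ is $I-\Lambda(\nabla_w^2\vartheta)g$, which therefore has nonnegative eigenvalues. Also $\|\nabla\vartheta\|_{g^{-1}}=\|x-z\|_{g_x}/\Lambda$. Applying $a\le e^{a-1}$ to each eigenvalue and using (7), we get
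$$0\le\det\nabla\mathcal Z(x)\le e^{-\Lambda\mathcal L\vartheta}\le\exp\Big(\frac{3\Lambda}T-\frac{\|x-z\|_{g_x}^2}{3\Lambda}\Big). \tag{8}$$

**Descent through the scales.** Let $B=\nu\log(d/\eta)$. Shrinking $\mathcal K$ by the factor $1-\eta/d$ about the minimizer of $\mathcal B$ shows that
$$\mathcal K_0=\{\mathcal B\le\min\mathcal B+B\}\quad\text{satisfies}\quad\pi(\mathcal K_0)\ge1-\eta.$$
For $z\in\mathcal K_0$ we have
$$\mathcal D(z,x)\le B+\sqrt\nu\,\|x-z\|_{g_x},\qquad \mathcal D(z,x_0)\le B+\nu s.$$
The second bound uses $x_0-(z-x_0)/s\in\mathcal K$.

Put $J=\lceil\log_2(2s)\rceil$ and $\Lambda_k=2^k\eta T$. Testing with $x_0$ gives $m(z,\Lambda_J)\ge\vartheta(x_0)-\eta$.

Call $z\in\mathcal K_0$ *bad at scale* $k\in\{1,\dots,J\}$ if some maximizer $x$ for $\Lambda_k$ has $\mathcal D(z,x)\ge\eta\Lambda_k/J$. Our choice of $T$ gives $\eta^2T\ge2JB$, so such a maximizer satisfies $\|x-z\|_{g_x}\ge\eta\Lambda_k/(2J\sqrt\nu)$. The right side of (8) is then at most
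$$\exp\Big(-\frac{2^k\eta^3T}{24J^2\nu}\Big)\le\eta^{2^k}.$$
By the area formula, the points that are bad at scale $k$ have $\pi$-measure at most $\eta^{2^k}$. These bounds sum to at most $\eta$.

If $z$ is not bad at scale $k$, then $m(z,\Lambda_{k-1})\ge m(z,\Lambda_k)-\eta/J$. Hence $m(z,\Lambda_0)\ge\vartheta(x_0)-2\eta$ for a set of $z$ of measure at least $1-2\eta$. The corresponding maximizers satisfy $U(x)\ge U(x_0)-2\eta$, and their Jacobians are at most $e^{3\eta}$ by (8). The area formula now gives
$$\pi\{U\ge U(x_0)-2\eta\}\ge(1-2\eta)e^{-3\eta}\ge1-5\eta.$$
Thus $\pi(U)\ge U(x_0)-7\eta$. ∎

## 5 Discussion

Conductance arguments barely distinguish a barrier Hessian from a comparable matrix. Theorems 1 and 2 show that the two can behave very differently from a deterministic start.

Three questions remain open. First, Theorem 1 does not cover the original Dikin walk. Its metric is an exact Hessian, but we do not know whether Theorem 2 survives the Metropolis filter at the usual step size. Second, our starting point can be the analytic center, but we do not treat the minimizers of the volumetric and Lee–Sidford barriers. Third, our construction uses nearly $d^2$ constraints, and the case $n=O(d)$ may behave differently.

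## Appendix A. Proof of Lemma 1

**The limiting metric.** For the Vaidya metric, set
$$K_u(\ell)=\Big(1+\frac{\ell}{2u}\Big)^{-2},\qquad q_u=1+\frac{u^2}{(1-u)^2},\qquad I=(0,1).$$
For the other two metrics, where $p\to\infty$, set $K_u(\ell)=e^{-\ell/u}$, $q_u=1$ and $I=(0,1/2)$. Given a pattern $P$, let $\Phi_u=\sum K_u(\beta\ell_a)$, summed over all generated pairs, and let $W_u=\log(k_0q_u+\Phi_u)$. Both have period one in $\theta$.

The constraint $(a,\beta)$ satisfies
$$s_i^{-p}=u^{-p}\Big(1+\frac{\beta\ell_a}{pu}\Big)^{-p},\qquad p\nabla_x\log s_i=\frac{\beta\nabla\ell_a}{s_i}.$$
Hence, for a block with pattern $P$, the matrix $p^2\int_0^1C_j\,du$ converges to a constant multiple of
$$\Gamma_P=\int_I\frac{\operatorname{Hess}\Phi_u}{k_0q_u+\Phi_u}\,du=\int_I\big(\operatorname{Hess}W_u+\nabla W_u\nabla W_u^\top\big)du.$$
The constant is $2/3$ for the Vaidya metric and $1$ otherwise. Here $\operatorname{Hess}$ is the Hessian in the affine coordinates $(\theta,t)$.

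The term indexed by $(a,\beta)$ and its first $x$-derivatives are $O(\ell_a^{-2})$, uniformly in $u$ and $p$. For large $p$ this follows from $\omega_i\le(1+\beta\ell_a/(20u))^{-10}$. So the convergence is uniform for $|\theta|\le2N$ and $y$ in any compact subset of $(0,\infty)$, and first derivatives stay bounded.

The matrix $\Gamma_P$ is positive definite, because the $\nabla\ell_a$ span the plane. Blocks $j>m$ have $C_j=O(N^{-2})$ and are negligible. It remains to arrange the signs.

**The mean off-diagonal entry.** The vector field $\partial_y=\partial_t$ is constant in affine coordinates. Hence $\operatorname{Hess}W_u(\partial_\theta,\partial_y)=\partial_\theta\partial_yW_u$, which has mean zero over a period. Therefore
$$E_P(y):=\int_0^1(\Gamma_P)_{\theta y}\,d\theta=\int_I\int_0^1\frac{\partial_\theta\Phi_u\,\partial_y\Phi_u}{(k_0q_u+\Phi_u)^2}\,d\theta\,du.$$
Let $R_P=\lim_{k_0\to\infty}k_0^2E_P$. We claim that the functions $R_P$ are not all multiples of one function.

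Take $P=\{(0,\beta),(b,2\beta)\}$, and put
$$\phi_{\beta,k}(y)=\int_{\mathbb R}K_u\big(\beta(y+\theta^2)\big)\cos(2\pi k\theta)\,d\theta.$$
Parseval's identity gives
$$R_P=\sum_{k\ge1}4\pi k\sin(2\pi kb)R_{\beta,k},\qquad R_{\beta,k}=\int_Iq_u^{-2}\big(\phi_{\beta,k}'\phi_{2\beta,k}-\phi_{\beta,k}\phi_{2\beta,k}'\big)du.$$
If the claim failed, integrating against $\sin(2\pi kb)$ would show that all the $R_{\beta,k}$ are multiples of one function. Their decay as $y\to\infty$ rules this out.

- In the exponential case, $\phi_{\beta,k}$ is a positive multiple of $e^{-\beta y/u}$. Thus $R_{\beta,1}(y)=e^{-(6\beta+o(1))y}$, and the rate depends on $\beta$.
- In the Vaidya case, $\phi_{\beta,k}(y)=(2u/\beta)^2f_k(y+2u/\beta)$, where
$$f_k(y)=\tfrac\pi2y^{-3/2}(1+2\pi k\sqrt y)e^{-2\pi k\sqrt y}.$$
Since $(\log f_k)''\sim\frac{\pi k}2y^{-3/2}$, we get $R_{1,k}(y)=e^{-(4\pi k+o(1))\sqrt y}$, and the rate depends on $k$.

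**Choice of the patterns.** By the claim, there are patterns $P,P'$ and heights $y'<y''$ such that $(R_P(y'),R_P(y''))$ and $(R_{P'}(y'),R_{P'}(y''))$ are linearly independent. Fix $k_0$ so large that the same holds for $E_P$ and $E_{P'}$.

The reflection $b\mapsto-b$ changes the sign of $E_P$. Hence some list of copies of $P$, $P'$ and their reflections satisfies
$$\sum E(y')<0<\sum E(y'').$$
Replace each pattern in the list by its translates by $1/J',2/J',\dots,1$. At every $\theta$, the average of $(\Gamma_P)_{\theta y}$ over these translates is a Riemann sum for $E_P(y)$. For a large constant $J'$, the two strict inequalities therefore hold at every $\theta$. Take $[y_1,y_2]$ and $[y_3,y_4]$ to be small intervals around $y'$ and $y''$. ∎

## Appendix B. Proof of Lemma 2

**The weight functions.** On $[0,1+1/\kappa]$, the functions $Y,Z$ are nondecreasing and bounded, and their first two derivatives are $O^*(1)$. Moreover,
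$$0\le Y(\tau)-\tau^{\kappa-1}=O^*(1/d),\qquad 0\le Z(\tau)-\tau^\kappa=O^*(1/d), \tag{9}$$
except that $Z=Y$ for the Lee–Sidford metric.

Only the John weights need checking. Put $\beta_0=d/(2n)=2^{-\kappa}$. Then $\tau^\kappa=Z(1-\beta_0/Z)^\kappa\in[Z-\kappa\beta_0,Z]$, which gives (9). Also
$$(\log Z)'=\frac{Z^{-1/\kappa}}{1/\kappa+(1-1/\kappa)\beta_0/Z}\le2\kappa,$$
and differentiating again gives $(\log Z)''=O(\kappa^3)$.

**A reformulation of (1).** For $i$ in block $j$, let $e_i=\partial_{u_j}\log s_i$. Within the block, $e_i^2$ is proportional to $s_i^{-2}$, and
$$\max_ie_i^2=\bar u_j^{-2},\qquad \sum_ie_i^2=O^*(\bar u_j^{-2}),\qquad \sum_i|\nabla_x\log s_i|^2=O(1).$$
The last bound also holds for the sum over the base. Hence $H_z\preceq O^*(1)D_z$.

Given $\eta\in[0,d^{-1/2}]^n$, put $r_i=0$ on the base. On block $j$ put $r_i=\rho_je_i^2$, where $\rho_j>0$ is the unique solution of
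$$\sum_{i\in\text{block }j}r_i\,Y(r_i+\eta_i)=1. \tag{10}$$
By (9), $r_i\le1$, and so $\sum_ir_i=O^*(1)$ in each block. At the solution, the left side of (10) has derivative at least $1$ in $\log\rho_j$. Implicit differentiation shows that $\log\rho_j$ is $O^*(1)$-Lipschitz in $x$ and in $\eta$ for the sup norm. Its first two $u_j$-derivatives are $O^*(\bar u_j^{-1})$ and $O^*(\bar u_j^{-2})$.

Equations (9) and (10) also give
$$r_i^\kappa=\big(1+O^*(\|\eta\|_\infty+1/d)\big)\,s_i^{-p}\Big/\sum_{k\in\text{block }j}s_k^{-p}. \tag{11}$$

Let $Q=\sum_iY(r_i+\eta_i)\nabla\log s_i\,\nabla\log s_i^\top$. We claim that
$$D_z/O^*(1)\preceq Q\preceq O^*(1)D_z.$$
The upper bound follows from that on $H_z$. For the lower bound, $Y(r_i+\eta_i)\ge r_i^\kappa$. By (11), this is at least $1/O^*(1)$ for the nearest constraint in each block. The same holds for the constraints with $|a-\theta|\le2$ in the $\asymp d$ blocks $j\le m$ that have $u_j\in[1/4,1/2]$. For $j\le m$, the first family controls $V_j^2/\bar u_j^2$. The second family then controls $d|V_x|^2$, and the blocks $j>m$ follow. The same argument applies with $Z$ or $1$ in place of $Y$.

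The $u$-block of $Q$ is diagonal, and $Q_{jj}=1/\rho_j$ by (10). Let $\Sigma\succeq(d/O^*(1))I$ be its $2\times2$ Schur complement. Block inversion gives
$$\|\nabla\log s_i\|_{Q^{-1}}^2=r_i+\eta_i',\qquad \eta_i'=\big\|\nabla_x\log s_i-e_iQ_{xj}/Q_{jj}\big\|_{\Sigma^{-1}}^2,$$
where the term containing $e_i$ is absent on the base. The vector inside the last norm is $O^*(1)$, so $0\le\eta'_i=O^*(1/d)$.

Change $\eta$ by $\Delta$ in the sup norm, or change $z$ by a small amount $\Delta=|\Delta x|+\max_j|\Delta u_j|/\bar u_j$. Then $Q$ changes by at most $O^*(\Delta)D_z$, and $\eta'$ by $O^*(\Delta/d)$. Thus $\eta\mapsto\eta'$ is a contraction of $[0,d^{-1/2}]^n$. At its fixed point, $\tau=r+\eta$ is the solution of (1), and $\|\eta\|_\infty=O^*(1/d)$.

**Part (a).** By (9) and (11), $Z(\tau_i)=\omega_i+O^*(1/d)$, with $\omega_i=0$ on the base. Combine this with $H_z\preceq O^*(1)D_z$.

**Part (b).** The fixed points at $z$ and $z'$ differ by $O^*(\sqrt h/d)$. Let $\alpha_j$ be $\sum_{i\in\text{block }j}Z(r_i+\eta_i)e_i^2$, regarded as a function of $u_j$ with $x$ and $\eta$ frozen at their values at $z$. The derivative bounds above give the assertions.

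**Part (c).** Assign each new constraint to the base or to its block. There are at most $n$ of them, so together they change (10) by $d^{O(1)}/n$ and $Q$ by at most $(d^{O(1)}/n)D_z$. The same is true of removing the old padding. The contraction therefore changes by $d^{O(1)}/n$. So do its fixed point and the weights of the unchanged constraints, which gives the bound. ∎

## Appendix C. Proof of Lemma 3

Let $\gamma_z=\mathcal N(\cdot\,;hg_z^{-1})$, and let $\mathsf p(z_1,z_2)$ be the proposal density in the chart. Below, $z_1,z_2$ are near $z$, $\Delta=z_2-z_1$, and unlabelled entries of $g$ are evaluated at $z$.

**The proposal in the chart.** An affine step with tangent vector $V$ produces
$$\Delta\theta=V_\theta,\qquad \Delta y=V_y-V_\theta^2,\qquad \Delta u_j=\begin{cases}V_j,&j\le m,\\ V_j\big/\big(1+\frac{V_\theta}{5N+\theta}\big),&j>m.\end{cases}$$
By Lemma 2(a) and Gaussian tails, the proposal is near with probability at least $1-e^{-G^2}/2$.

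For near points, $\|\Delta\|_D=O^*(\sqrt{dh})$ and $\|V-\Delta\|_D=O^*(h/\sqrt d)$, and the Jacobian is $1+\varepsilon$. Hence $\mathsf p(z_1,z_2)=(1+\varepsilon)\gamma_{z_1}(\Delta)$.

Put $\lambda_j=\log(\alpha_j(u_{1,j})/\alpha_j(u_j))$. Lemma 2(b) now yields
$$\log\frac{\mathsf p(z_1,z_2)}{\gamma_z(\Delta)}=\frac12\sum_j\Big(\lambda_j-(e^{\lambda_j}-1)\frac{g_{jj}\Delta u_j^2}h\Big)+\varepsilon. \tag{12}$$
The errors in (12) are bounded as follows. The relative errors in the diagonal entries contribute $O^*(d\sqrt{h/d})$. Entries involving $x$ contribute $O^*(\sqrt h\cdot\sqrt h\cdot\sqrt{dh})/h$. The determinant of the $2\times2$ Schur complement contributes $O^*(\sqrt h)$.

**Acceptance.** Suppose that $z_1$ has fiber coordinate $u$ and $z_2$ has fiber coordinate $u'$. Then the sum in (12) vanishes. For the reverse step it is a function of $u'$ alone, which we call $\Lambda(u')$.

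Under $\gamma_z$,
$$\Delta u_j=\sqrt{h/g_{jj}}\;\xi_j-g_{jx}\Delta x/g_{jj},$$
with independent standard Gaussians $\xi_j$. For near proposals, the second term is $O^*(\sqrt{h/d})\bar u_j$, and deleting it changes $\Lambda$ by $\varepsilon$. Taylor expansion then gives
$$\Lambda=\sum_jb_j\xi_j(1-\xi_j^2)+\varepsilon,$$
with deterministic coefficients $b_j=O^*(\sqrt h)$. The sum has mean zero and variance $O^*(dh)$. So $\Lambda=o(1)$ with probability $1-o(1)$. Since $F$ changes by $\varepsilon$, the acceptance probability is $1-o(1)$. This proves the last assertion of (a).

**The corrector.** We have $B_j=O^*(1/\bar u_j)$ and $C_j=O^*(1)$. In these bounds, an $x$-derivative costs a factor $O^*(1)$, and a $u_j$-derivative costs $O^*(1/\bar u_j)$. Let $\chi_j(\cdot,x)$ be the antiderivative of $B_j(\cdot,x)$ with mean zero on $(0,1)$, and define
$$X=x+\Gamma(x)^{-1}\sum_j\chi_j(u_j,x).$$

Suppose that $|f'(u)|=O^*(1/\bar u)$. On $\mathcal U^+$, integration by parts shows that the average of $f(u_j)$ over a class is $\int_0^1f+O^*(d^{-1/3})$. Apply this to $\chi_j$, $\nabla_x\chi_j$ and $C_j$. We obtain the stated bounds on $X-x$, and also $g_{xx}=(1+\varepsilon)\Gamma$.

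Expanding each $\chi_j$ to first order in $u_j$ gives
$$X(z_2)-X(z_1)=\Delta x+\Gamma^{-1}\sum_jB_j\Delta u_j+O^*(d^{-1/3}\sigma+h).$$
Put $\zeta=\Delta x+g_{xx}^{-1}g_{xu}\Delta u$. Since $h\le\sigma\sqrt{dh}$, Lemma 2(a) implies
$$X(z_2)-X(z_1)=\zeta+\varepsilon\,(\sigma+|\zeta|). \tag{13}$$
Completing the square gives
$$\gamma_z(\Delta)=q_0(\Delta u)\,\mathcal N(\zeta;hg_{xx}^{-1}), \tag{14}$$
where $q_0$ is the $u$-marginal of $\gamma_z$.

For a near proposal, computing $\zeta$ from the Gaussian vector $V$ instead of $\Delta$ changes it by $\varepsilon\sigma$. Thus (13), (14) and Gaussian tails prove the rest of (a).

**Part (b).** Call $u'$ *admissible* if $\Lambda(u')$ obeys the $o(1)$ bound above, and some $(x',u')$ near $z$ satisfies $|X(x',u')-w|=O^*(\sigma)$. Admissible points have probability $1-o(1)$ under $q_0(\cdot-u)$.

For admissible $u'$, the points with corrected coordinates $(X_1,u)$ and $(X_2,u')$ are both near $z$, because $x\mapsto X$ is close to the identity in $C^1$. By (12), both proposal densities between them equal $(1+o(1))\gamma_z(\Delta)$. Up to a Jacobian factor $1+\varepsilon$,
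$$\mathcal J=\tfrac12\min\big\{e^{-F(z_1)}\mathsf p(z_1,z_2),\,e^{-F(z_2)}\mathsf p(z_2,z_1)\big\}.$$
Equations (13) and (14) now give (b), with $q(u')=(1-o(1))q_0(u'-u)$ on admissible points and $q=0$ elsewhere. ∎

## Appendix D. Proof of Lemma 4

We use the coordinates $(X,u)$, in which $\bar\pi$ has density $(1+o(1))e^{-F(X)}$. Write $\mathcal N_w=\mathcal N(\cdot\,;h\Gamma(w)^{-1})$. Let $b_w$ be the Gaussian density with mean $w$ and covariance $\frac h2\Gamma(w)^{-1}$, conditioned on $|X-w|\le L\sigma$. The conditioning removes mass at most $e^{-cL^2}$, which is negligible below.

**Reduction to the base.** For $u,u'\in\mathcal U^+$, and for $w$ in a small fixed neighborhood of the base of $\Omega$, define
$$k_w(u,u')=\inf_{|X_1-w|,|X_2-w|\le L\sigma}\frac{\mathcal J((X_1,u),(X_2,u'))}{\frac12e^{-F(w)}\mathcal N_w(X_2-X_1)}.$$
This kernel is symmetric in $u,u'$. By Lemma 3(b), $\int k_w(u,u')\,du'\ge1-o(1)$ whenever $\varphi(\cdot,u)$ does not vanish on the support of $b_w$.

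By Lemma 1, $\Gamma$ varies by a factor $1+O(L\sigma)$ over distances $O(L\sigma)$. The Gaussian convolution identity therefore gives
$$\int\frac{b_w(X_1)b_w(X_2)}{\mathcal N_w(X_2-X_1)}\,dw\le1+o(1).$$
Hence
$$\mathcal J\ge(1-o(1))\int\tfrac12e^{-F(w)}k_w(u,u')\,b_w(X_1)b_w(X_2)\,dw.$$
For independent $X_1,X_2\sim b_w$, the mean of $(\varphi(X_1,u)-\varphi(X_2,u'))^2$ is at least the sum of the two variances. By the symmetry of $k_w$,
$$\mathcal E(\varphi)\ge\frac{1-o(1)}2\iint e^{-F(w)}\operatorname{Var}_{b_w}\varphi(\cdot,u)\,dw\,du. \tag{15}$$

**The inequality on the base.** Fix $u$. The AM–GM inequality gives
$$\operatorname{Var}_{b_w}\varphi\ge\mathbb E\big[\varphi(X_1)^2\big(1-e^{(F(X_2)-F(X_1))/2}\big)\big].$$
So the $w$-integral in (15) is at least $\int\varphi(X)^2e^{-F(X)}I(X)\,dX$, where, with $a=F(w)-F(X)$,
$$I(X)=\int b_w(X)\Big(e^{-a}-e^{-a/2}\,\mathbb E_{X_2\sim b_w}e^{(F(X_2)-F(w))/2}\Big)dw.$$

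Put $v=\frac h2\|\nabla F(X)\|_{\Gamma^{-1}}^2\asymp\sigma^2G^2$. The inner expectation is $1+v/8+o(v)$, so the bracket equals
$$-\frac a2+\frac{3a^2}8-\frac v8+o(v).$$
Lemma 1 gives
$$b_w(X)=b_X(w)\Big(1+O\big(|w-X|(1+|w-X|^2/\sigma^2)\big)\Big).$$
Since $b_X$ is symmetric about $X$, it follows that
$$\int b_w(X)\,dw=1+o(1),\qquad \int b_w(X)\,a\,dw=O(G\sigma^2)=o(v),\qquad \int b_w(X)\,a^2dw=(1+o(1))v.$$
Thus $I=(1+o(1))v/4$. Substituting in (15) completes the proof. ∎

## Appendix E. Proof of Lemma 5

We apply the conductance argument of Lovász (1999) within one cell $R$. Use the coordinates $\sqrt d\,x$ and $\log(u_j/(1-u_j))$. In them, the normalized restriction of $\bar\pi$ to $R$ is within a factor $1+o(1)$ of a product measure. Its factors are logistic laws and two uniform laws on intervals of length $\asymp1$.

Bobkov and Houdré (1997) show that the Euclidean Cheeger constant of a product of probability measures is at least a universal constant times the smallest Cheeger constant of its factors. So if $E\subset R$, $\bar\pi(E)\le\bar\pi(R)/2$ and $\varrho\le1$, then the $\varrho$-neighborhood of $E$ in $R$ adds mass at least $c\varrho\,\bar\pi(E)$.

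Take $\varrho=\sqrt h/L^C$. Let $z\in\Omega$, and let $z'$ be within distance $\varrho$ of it. By Lemma 2, $\|z'-z\|_{g_z}=o(\sqrt h)$, and the two metrics differ by $O^*(\sqrt{dh})$ in relative Frobenius norm. By Lemma 3(a) and Pinsker's inequality, the non-lazy transition laws from $z$ and $z'$ are $o(1)$ apart.

Now let $A\subset\Omega$ satisfy $\bar\pi(A\cap R)\le\bar\pi(R)/2$. Let $E$ consist of the points of $A\cap R$ from which the non-lazy chain leaves $A$ with probability less than $1/8$. Every other point of $A\cap R$ crosses between $A$ and its complement with probability at least $1/8$. So does every point added by the $\varrho$-neighborhood of $E$. Therefore
$$\int_R\int|1_A(z)-1_A(z')|\,P(z,dz')\,\bar\pi(dz)\ge c\varrho\,\bar\pi(A\cap R).$$

Let $m_R$ be a median of $\varphi$ on $R$. Apply the last inequality to the level sets of $(\varphi-m_R)_+^2$ and integrate. Writing $\Delta\varphi=\varphi(z')-\varphi(z)$, we get
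$$c\varrho\int_R(\varphi-m_R)_+^2d\bar\pi\le\int_R\int\Big(2(\varphi(z)-m_R)_+|\Delta\varphi|+|\Delta\varphi|^2\Big)P(z,dz')\,\bar\pi(dz).$$
The AM–GM inequality then yields
$$\int_R(\varphi-m_R)_+^2d\bar\pi\le C\varrho^{-2}\int_R\int|\Delta\varphi|^2P(z,dz')\,\bar\pi(dz).$$
Finally, $\varphi^2\le2(\varphi-m_R)_+^2+2m_R^2$ and $m_R\le2\int_R\varphi\,d\bar\pi/\bar\pi(R)$. Summing over the cells in $S$ proves the lemma. ∎
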